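# The Number of Function Values Needed for Path-Following: A Logarithmic Gain over Secant Type Methods, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

We count the values of an analytic homotopy that are needed to follow a prescribed regular zero, starting from a known system. A parameter $K$ bounds the speed of the zero, in units of $1/\gamma$, and the relative speed of the Jacobian. With $n$ unknowns, secant path-following uses on the order of $nK$ values. We prove that, for the Euclidean norm, large $n$, and $K$ above a constant multiple of $\log n$, the worst-case complexity has order $nK/\log n$, for deterministic and for randomized algorithms. In an infinite dimensional Hilbert space it is $\exp(\Theta(K))$. The hard examples are piecewise smooth curves of polynomial systems along which $\gamma$ and the inverse Jacobian are bounded by absolute constants. For deterministic algorithms, degree two suffices.

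*Key Words:* secant method; homotopy method; α-theory; black box; lower bound; randomized algorithm.

*Contents.* 0. Introduction and main results. 1. Point estimates for approximate inverses. 2. Path-following with few values. 3. Loops which may exchange two zeros. 4. Lower bound in degree two. 5. Random unitary matrices near the identity. 6. Lower bound for randomized algorithms. 7. Miscellaneous.

## 0. INTRODUCTION AND MAIN RESULTS

Let $h_t\colon E\to F$, $0\le t\le1$, be analytic maps between two Banach spaces, with $h$ and $Dh$ continuous in $(t,x)$ and piecewise $C^1$. Let $\zeta_t$ be a continuous path of zeros such that $A_t=Dh_t(\zeta_t)$ is invertible. Knowing $\zeta_0$, we want an *approximate zero* of $h_1$ associated with $\zeta_1$. This is a point $x_0$ whose Newton iterates satisfy $\|x_j-\zeta_1\|\le 2^{1-2^j}\|x_0-\zeta_1\|$. The usual criterion involves Smale's invariant
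$$\gamma(f,\zeta)=\sup_{j\ge2}\left(\frac{\|Df(\zeta)^{-1}D^jf(\zeta)\|}{j!}\right)^{1/(j-1)}.$$

**N-γ-THEOREM [2].** *If $\zeta$ is a regular zero of $f$ and $\gamma(f,\zeta)\|x-\zeta\|\le(3-\sqrt7)/2$, then $x$ is an approximate zero of $f$ associated with $\zeta$.*

Yakoubsohn [16] developed this theory for secant type methods, with systems given by a black box in view. The derivative is replaced by the divided difference operator
$$[y,x]f=\int_0^1Df(x+s(y-x))\,ds .$$
Put $\gamma(h)=\max_t\gamma(h_t,\zeta_t)$ and $C(h)=\max_t\|A_t^{-1}\|$, and let $L(h)$ be the length of the curve $t\mapsto h_t$.

**S PATH-FOLLOWING THEOREM [16, Theorem 0.6].** *For a suitable subdivision and suitable starting points, one secant step at each node yields approximate zeros along the whole path. The number of intervals is $\lceil\gamma(h)C(h)L(h)/\varepsilon\rceil+1$, where $\varepsilon=(4-\sqrt{13})/6$.*

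The number of steps does not depend on the dimension, but their price does. With $n$ unknowns, [16, Subsection 8.3] spends $n$ values of the system on each step. Our question is how much of this factor $n$ is necessary.

**DEFINITION: SIZE OF A HOMOTOPY.** The homotopy has *size $K>0$*, at the scale $g>0$, if
$$\gamma(h_t,\zeta_t)\le g,\qquad g\|\dot\zeta_t\|\le K,\qquad \|A_t^{-1}\dot A_t\|\le K \tag{1}$$
for all $t$ at which the derivatives exist.

To compare $K$ with $\gamma(h)C(h)L(h)$ we need a norm for $\dot h_t$, which [16] does not fix. In complex spaces, say that $h$ has *speed at most $L$* if $\|\dot h_t(w)\|\le L$ whenever $\|w-\zeta_t\|\le1$. For this local norm and a parametrization proportional to arc length, this means $L(h)\le L$. Cauchy's inequality then gives $\|D\dot h_t(\zeta_t)\|\le L$. Since
$$\dot\zeta_t=-A_t^{-1}\dot h_t(\zeta_t),\qquad \dot A_t=D\dot h_t(\zeta_t)+D^2h_t(\zeta_t)\dot\zeta_t,$$
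the conditions (1) hold as soon as
$$g\ge\max(1,\gamma(h)),\qquad K\ge 3g\,C(h)\,L. \tag{2}$$

**DEFINITION: BLACK-BOX ALGORITHM.** The algorithm receives $g$, $K$, $\zeta_0$ and $A_0^{-1}$. It may ask adaptively for *values* $h_t(w)\in F$, at any $t$ and $w$. It must return an approximate zero of $h_1$ associated with $\zeta_1$. Other computations are exact and are not counted. A randomized algorithm is assumed measurable and must succeed with probability at least $2/3$ on each input. Its cost is the expected number of queries on the worst input.

In some statements we also allow *system queries*, each of which returns the whole map $h_t$ for one $t$. A system query determines all derivatives and all divided difference operators of $h_t$.

The first result saves a factor $\log n$. It also shows that the number of values can be made independent of the dimension.

**THEOREM 0.1.** *Let $h$ have size $K$, and put $k=\lceil9K\rceil$. Points $z_i$ with $g\|z_i-\zeta_{i/k}\|\le1/100$, $0\le i\le k$, can be computed deterministically at the following costs.*

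(1) *In any real or complex Banach spaces, for each integer $p\ge1$: at most $\lceil k/p\rceil-1$ inverses of divided difference operators and $9\cdot2^p\lceil k/p\rceil$ values. In particular, $9\cdot2^k$ values alone suffice.*

(2) *In $\mathbb R^n$ or $\mathbb C^n$ with the Euclidean norm, $n\ge2$: at most $20nk/\lfloor\log_2n\rfloor$ values.*

*Each $z_i$ is an approximate zero of $h_{i/k}$ associated with $\zeta_{i/k}$.*

Our main results are the lower bounds. In the next four statements, $E=F$ is a complex Hilbert space of dimension $n\le\infty$.

**THEOREM 0.2.** *Let $p,B\ge1$ be integers and $n\ge2^{p+1}$. There is a family of homotopies of polynomial systems of degree two, with*
$$\gamma(h)\le5,\qquad C(h)\le6,\qquad \text{speed at most }3B(2p+9),$$
*such that any deterministic algorithm which succeeds on it with at most $N$ values and $m$ system queries satisfies*
$$m+\frac N{2^p}\ge B .$$

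**THEOREM 0.3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $B\ge1$ be integers and $n>d$. There is a family of homotopies of polynomial systems of degree at most $\lceil2\log_2d\rceil$, with*
$$\gamma(h)\le5,\qquad C(h)\le6,\qquad \text{speed at most }180B\log d,$$
*such that any randomized algorithm which succeeds on it with at most $N$ values and $m$ system queries in expectation satisfies*
$$m+\frac{100N}d\ge\frac B{15}.$$

Let $\mathcal N(n,K)$ be the least cost, in values only, of an algorithm for all homotopies of size $K$. The next result holds whether or not randomization is allowed. We read $n/\log n$ as $\infty$ when $n=\infty$.

**COROLLARY 0.1.** *There are absolute constants $c_0,c_1,c_2,c_3>0$ such that, for $n,K\ge c_0$,*
$$\min\left(e^{c_1K},\ c_1\frac{nK}{\log n}\right)\le\mathcal N(n,K)\le\min\left(e^{c_2K},\ c_2\frac{nK}{\log n}\right).$$
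*Moreover $\mathcal N(n,K)$ has exact order $nK/\log n$ for $K\ge c_3\log n$.*

The same theorems determine how many divided difference operators can be dispensed with.

**COROLLARY 0.2.** *Let $n=\infty$ and fix $a>1$. For algorithms limited to $K^a$ values, deterministic or randomized, the least number of system queries has order $K/\log K$ as $K\to\infty$. The constants depend on $a$. The upper bound uses these queries only to form divided difference operators.*

The closest lower bounds we know concern one linear system. Without products by the transpose, an orthogonal system may need order $n$ matrix-vector products. The cyclic shift is the classical example [12]. Dereziński, Epperly and Meyer [7, Theorem 1.2] proved this for randomized algorithms, using a Haar matrix; see also [6, 9].

These results do not carry over directly to a homotopy, because the intermediate systems give information away. Every unitary matrix is joined to $I$ by a unitary path of length at most $\pi$. By Theorem 0.1, access to that path reduces the cost of a solution of fixed accuracy to a constant. The main task is therefore to build a path of length $O(\log n)$ which gives almost nothing away. We do this with a binary counter in Section 4, and with a random walk that keeps mixing under adaptive observation in Section 5.

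Several of our tools are known.

- The resisting oracle is that of Nemirovsky and Yudin [13].
- Conditioning a random matrix on the observed products is the method of [3, 7].
- The matrix distribution of Section 5 appears in [8], and hiding a rank-one form in Gaussian noise is the spiked tensor model of [11].
- The algorithm uses the Schulz step for an inverse, as in Ulm's method [15] and in homotopic matrix inversion [14]. We apply it recursively, without forming a matrix, through the directional differences of Jacobian-free methods [10].

A logarithmic gain from reusing a Jacobian is also known for a different problem, the asymptotic efficiency of iterations at a fixed zero [4].

## 1. POINT ESTIMATES FOR APPROXIMATE INVERSES

In this section $\zeta$ is a regular zero of $f$, $A=Df(\zeta)$, and $\gamma(f,\zeta)\le g$. By [16, Lemma 2.3(2)], if $u=g\|x-\zeta\|<1$ and $v=g\|y-\zeta\|<1$, then
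$$\|A^{-1}[y,x]f-I\|\le\frac1{(1-u)(1-v)}-1. \tag{3}$$
For $u\le1/100$ and $v\le2/100$ the right side is less than $1/27$.

We call a map $P\colon F\to E$, not necessarily linear, an *$\epsilon$-inverse* of $A$ if $\|P(Aw)-w\|\le\epsilon\|w\|$ for all $w\in E$.

**LEMMA 1.1.** *Let $P$ be a $\frac12$-inverse of $A$ and $g\|x-\zeta\|\le1/8$. Then $x'=x-P(f(x))$ satisfies $\|x'-\zeta\|\le\frac57\|x-\zeta\|$.*

*Proof.* Put $w=x-\zeta$. By (3) with $y=\zeta$, we have $f(x)=A(w+\eta)$ with $\|\eta\|\le\|w\|/7$. Hence $\|x'-\zeta\|\le\frac12\|w+\eta\|+\|\eta\|\le\frac57\|w\|$. ∎

Now fix $z$ with $g\|z-\zeta\|\le1/100$, and suppose $f(z)$ is known. Put $\Delta(0)=0$ and, for $a\ne0$,
$$\Delta(a)=\frac{f(z+sa)-f(z)}s=([z+sa,z]f)\,a,\qquad s=\frac1{100g\|a\|}.$$
Computing $\Delta(a)$ takes one value of $f$.

**LEMMA 1.2.** *If $P$ is a $\frac12$-inverse of $A$, then*
$$P^+(y)=P(y)+P\bigl(y-\Delta(P(y))\bigr)$$
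*defines a $\frac13$-inverse of $A$.*

*Proof.* Let $y=Aw$ and $a=P(y)$, so that $\|a\|\le\frac32\|w\|$. By (3), $\Delta(a)=A(a+\eta)$ with $\|\eta\|\le\|a\|/27\le\|w\|/18$. The vector $w'=w-a-\eta$ satisfies $\|w'\|\le\frac59\|w\|$, and
$$P^+(y)-w=(P(Aw')-w')-\eta .$$
The norm of this vector is at most $(\frac5{18}+\frac1{18})\|w\|$. ∎

**LEMMA 1.3.** (1) *If $g\|y-z\|\le1/100$, then $([y,z]f)^{-1}$ is a $\frac13$-inverse of $A$.*

(2) *In Euclidean dimension $n$, a matrix which is a $\frac13$-inverse of $A$ can be obtained from $n$ further values.*

*Proof.* If $\|A^{-1}M-I\|\le1/4$, then $M$ is invertible and $\|M^{-1}A-I\|\le1/3$. So part (1) follows from (3).

For part (2), let $(e_j)$ be the standard basis and $s=1/(100g\sqrt n)$. Let $M$ have the columns $(f(z+se_j)-f(z))/s$. On the ball $g\|x-\zeta\|\le0.02$, the Taylor series gives
$$\|A^{-1}D^2f(x)\|\le\frac{2g}{0.98^3}<2.2g .$$
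Each column of $A^{-1}(M-Df(z))$ thus has norm at most $1.1gs$, and this matrix has norm at most $0.011$. With (3) for $x=y=z$, we get $\|A^{-1}M-I\|\le0.011+1/27<1/4$. ∎

## 2. PATH-FOLLOWING WITH FEW VALUES

In this section the index $i$ refers to the time $i/k$, where $k=\lceil9K\rceil$.

**LEMMA 2.1.** *A $\frac13$-inverse $P$ of $A_{i-1}$ is a $\frac12$-inverse of $A_i$.*

*Proof.* The operator $Y_t=A_{i-1}^{-1}A_t$ solves $\dot Y_t=Y_tA_t^{-1}\dot A_t$. By Gronwall's inequality, $Y=A_{i-1}^{-1}A_i$ satisfies $\|Y-I\|\le e^{1/9}-1<1/8$. Hence
$$\|P(A_iw)-w\|\le\tfrac13\|Yw\|+\|Yw-w\|\le\left(\tfrac38+\tfrac18\right)\|w\|.\qquad ∎$$

*Proof of Theorem 0.1.* We construct points $z_i$ with $g\|z_i-\zeta_i\|\le1/100$, and procedures $P_i$ which are $\frac13$-inverses of $A_i$. Start with $z_0=\zeta_0$ and $P_0=A_0^{-1}$.

At step $i$ we have $g\|z_{i-1}-\zeta_i\|\le\frac1{100}+\frac19<\frac18$. Apply $x\mapsto x-P_{i-1}(h_i(x))$ eight times to $z_{i-1}$, and call the result $z_i$. Lemmas 2.1 and 1.1 give
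$$g\|z_i-\zeta_i\|\le\tfrac18\left(\tfrac57\right)^8<\tfrac1{100}.$$
So $z_i$ is an approximate zero, by the N-γ-theorem.

If $i<k$, store $h_i(z_i)$. When $p$ divides $i$, obtain $P_i$ from Lemma 1.3. Otherwise put $P_i=P_{i-1}^+$, using Lemma 1.2 with $f=h_i$ and $z=z_i$.

The steps form $\lceil k/p\rceil$ groups of at most $p$ steps. A call to $P^+$ makes two calls to $P$ and asks for one value. Therefore, at the $j$th step of a group, a call to $P_{i-1}$ costs at most $2^{j-1}-1$ values. A whole group costs at most
$$\sum_{j=1}^p(8\cdot2^{j-1}+1)\le9\cdot2^p$$
values. This proves part (1), whose last assertion is the case $p=k$.

For part (2) take $p=\lfloor\log_2n\rfloor$ and use Lemma 1.3(2). If $k\ge p$, the cost is at most $10n\lceil k/p\rceil\le20nk/p$. If $k<p$, it is at most $9\cdot2^k\le9nk/p$, because $2^j/j$ is nondecreasing on the positive integers. ∎

## 3. LOOPS WHICH MAY EXCHANGE TWO ZEROS

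Both lower bounds use closed curves of systems in the unknowns $(x,z)\in\mathbb C^d\times\mathbb C$. They are based at the system $(x,z^2-1)$, whose zeros are $(0,\pm1)$. Inner products are linear in the first argument.

The data of a *loop* are a unit vector $b$, a number $R\ge1$, unitary matrices $U_0=I,U_1,\dots,U_p$, a polynomial $\varphi$ on $\mathbb C^d$, and a bit $\sigma\in\{0,1\}$. Put $\xi=U_p^{-1}b$. The data are *admissible* if
$$\|U_j-U_{j-1}\|\le\sqrt2\quad(1\le j\le p), \tag{4}$$
$$|\varphi(R\xi)-\sigma|\le\tfrac14,\qquad |\varphi(x)|\le3\ \text{ for }\|x-R\xi\|\le1. \tag{5}$$

Consider the system
$$H(x,z)=\bigl(Ux-\tau b,\ z^2-1-\lambda\varphi(x)\bigr).$$
Starting from $(U,\tau,\lambda)=(I,0,0)$, we move one parameter at a time:

- (i) $U$ runs along the polygon $U_0,\dots,U_p$, taking one unit of time on each side.
- (ii) $\tau$ goes from $0$ to $R$ at unit speed.
- (iii) $\lambda=e^{i\theta}-1$, and $\theta$ goes from $0$ to $2\pi$ at unit speed.

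We then run (ii) and (i) backwards. The total time is $T=2p+2R+2\pi$.

**LEMMA 3.1.** *Along an admissible loop, the zero $(0,\pm1)$ continues regularly to $(0,\pm(-1)^\sigma)$. On this path $\gamma\le5$, the inverse Jacobian has norm at most $6$, and the speed is at most $3$.*

*Proof.* By (4), $\operatorname{Re}\langle U_jv,U_{j-1}v\rangle\ge0$ for all $v$. Hence
$$\|(1-s)U_{j-1}v+sU_jv\|^2\ge\tfrac12\|v\|^2\qquad(0\le s\le1).$$
In phase (i) the zero stays at $(0,\pm1)$, and in phase (ii) it is $(\tau\xi,\pm1)$. In both phases $\gamma=1/2$, while the speed and the norm of the inverse Jacobian are at most $\sqrt2$.

In phase (iii) we have $x=R\xi$ and $z^2=1+\lambda\varphi(R\xi)$. Since $1+\lambda\sigma=e^{i\sigma\theta}$ and $|\lambda|\le2$, condition (5) gives $|z^2-e^{i\sigma\theta}|\le1/2$. Thus $|2z|\ge\sqrt2$, and $z^2$ winds $\sigma$ times around $0$. So $z$ is multiplied by $(-1)^\sigma$. The speed is at most $3$ by (5).

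On a Hilbert space, a symmetric multilinear form has the same norm as the associated homogeneous polynomial (Banach's theorem [1]). With Cauchy's inequality, this gives $\|D^j\varphi(R\xi)\|/j!\le3$ for $j\ge1$. The inverse Jacobian is
$$\begin{pmatrix}U_p^{-1}&0\\[2pt] \dfrac{\lambda}{2z}D\varphi(R\xi)\,U_p^{-1}&\dfrac1{2z}\end{pmatrix},$$
and its norm is at most $1+6/\sqrt2<6$. Only the last component of $H$ is nonlinear. So, for $j\ge2$, we have $\|DH^{-1}D^jH\|/j!\le7/\sqrt2<5$ at the zero. Hence $\gamma\le5$. ∎

A *chain* is a succession of $B$ admissible loops with the same $b,R,p$, rescaled to the time interval $[0,1]$, with $\zeta_0=(0,1)$. If $n>d+1$, we extend the systems by the identity on the remaining unknowns.

**PROPOSITION 3.1.** *Let $h$ be a chain with bits $\sigma_1,\dots,\sigma_B$.*

(1) *We have $\gamma(h)\le5$ and $C(h)\le6$, and the speed is at most $3BT$. The chain has size $270BT$ at the scale $5$.*

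(2) *An approximate zero of $h_1$ associated with $\zeta_1$ determines the parity of $\sigma_1+\dots+\sigma_B$.*

(3) *A query at time $t$ depends only on the loop which contains $t$. Given $b,R,p$, the value at $(x,z)$ can be computed from $\varphi(x)$ and the vectors $U_jx$ of that loop.*

*Proof.* Part (1) follows from Lemma 3.1 and (2). For part (2), the system $h_1$ is the same for all chains. The Newton sequence of the given point converges to $\zeta_1=(0,(-1)^{\sigma_1+\dots+\sigma_B})$. Part (3) is read from the formula for $H$. ∎

## 4. LOWER BOUND IN DEGREE TWO

Put $M=2^p$ and $d=2M-1$. Let $e_0,\dots,e_{M-1}$ be any orthonormal family in $\mathbb C^d$, with $e_0$ fixed once and for all. For $1\le j\le p$, let $U_j$ be the identity on the orthogonal complement of this family, and put
$$U_je_i=\begin{cases}e_{i+1}&\text{if }2^j\nmid i+1,\\ -e_{i+1-2^j}&\text{if }2^j\mid i+1.\end{cases}$$
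Up to sign, $U_j$ adds one to the last $j$ binary digits of $i$ and drops the final carry. So $p$ moves lead from the identity to a cycle of length $2^p$, although no $U_j$ raises an index by more than one.

Take $b=-e_0$, so that $\xi=e_{M-1}$. Take $R=1$ and $\varphi(x)=\sigma\langle x,\xi\rangle$. The systems then have degree two.

**LEMMA 4.1.** *These data are admissible.*

*Proof.* Condition (5) is immediate. The map $U_j-U_{j-1}$ vanishes on the orthogonal complement of the family, and on $e_i$ unless $2^{j-1}\mid i+1$.

Let $s<M$ be a nonnegative multiple of $2^j$, and put $s'=s+2^{j-1}$. Put $\epsilon=1$ if $j=1$, and $\epsilon=-1$ otherwise. Then
$$(U_j-U_{j-1})e_{s'-1}=e_{s'}-\epsilon e_s,\qquad (U_j-U_{j-1})e_{s+2^j-1}=-e_s-\epsilon e_{s'} .$$
As $s$ varies, all these vectors are pairwise orthogonal and have norm $\sqrt2$. This proves (4). ∎

*Proof of Theorem 0.2.* The family consists of all chains of $B$ such loops. Since $T<2p+9$, Proposition 3.1 gives the stated bounds. We answer the queries in each loop separately, choosing its data as late as possible.

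Suppose that a loop has received no system query, and now receives its $r$th request for a value, with $r\le M-1$. Let $x_r$ be the $x$-component of the requested point. Choose a unit vector $e_r$ orthogonal to
$$e_0,\dots,e_{r-1},\ x_1,\dots,x_r .$$
This is possible because $2r<d$. All later vectors $e_i$ will also be chosen orthogonal to $x_r$. Therefore, whatever these later choices and the bit $\sigma$ are,
$$\varphi(x_r)=0,\qquad U_jx_r=x_r+\sum_{i<r}\langle x_r,e_i\rangle(U_je_i-e_i).$$
The sum involves only $e_0,\dots,e_r$. So the request can be answered, by Proposition 3.1(3).

When a loop receives a system query, or its $M$th request for a value, we *open* it. This means that we complete the family $(e_i)$ by vectors orthogonal to the previously requested $x_r$, set $\sigma=0$, and answer truthfully from then on. The completion exists because each new vector is subject to at most $2M-2$ orthogonality conditions.

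At every moment the answers agree with some chain of the family. Hence the algorithm stops within its bounds, after opening at most $m+N/M$ loops.

Suppose that this number is less than $B$. Complete the families of the unopened loops in the same way. The bit of an unopened loop can be changed without changing any answer, and this changes the parity of $\sum\sigma_i$. By Proposition 3.1(2), the algorithm fails on one of the two chains. ∎

## 5. RANDOM UNITARY MATRICES NEAR THE IDENTITY

Against a randomized algorithm, the matrices must be drawn in advance. Let $\mu_d$ be the probability measure on the unitary group $\mathrm U(d)$ whose density with respect to Haar measure is proportional to
$$\exp(12d\operatorname{Re}\operatorname{tr}W).$$
We show that this weight is strong enough to ensure (4). We then show that products of such matrices mix in $O(\log d)$ steps, even after half of each matrix has been observed.

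**LEMMA 5.1.** *If $W$ has law $\mu_d$, then $\|W-I\|\le\sqrt2$ with probability at least $1-de^{-d}$.*

*Proof.* The inequality fails exactly when an eigenvalue $e^{i\theta}$ has $\cos\theta<0$. List the eigenvalues in random order, and condition on all but one of them, say on $w_2,\dots,w_d$. By Weyl's integration formula, the remaining angle has density proportional to
$$\varrho(\theta)=e^{12d\cos\theta}\prod_{l=2}^d|e^{i\theta}-w_l|^2 .$$
The integral of $\varrho$ over $\{\cos\theta<0\}$ is at most $\pi4^{d-1}$.

Each function $\log|e^{i\theta}-w_l|^2$ has mean zero on the circle and is at most $\log4$. Its mean on $[-\pi/3,\pi/3]$ is therefore at least $-\log16$. By Jensen's inequality, the integral of $\varrho$ over this interval is at least $\frac{2\pi}3e^{6d}16^{1-d}$.

The conditional probability of $\cos\theta<0$ is thus at most $\frac32\,64^{d-1}e^{-6d}\le e^{-d}$. A union bound over the eigenvalues ends the proof. ∎

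The next lemma is a Cramér–Rao argument on the group. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**LEMMA 5.2.** *Let $Q\in\mathrm U(r)$ have density proportional to $\exp(\operatorname{Re}\operatorname{tr}\Theta Q)$, where $\|\Theta\|\le\kappa$. For every Hermitian matrix $S$ of trace zero, the matrix $S'=\mathbb E\,QSQ^*$ satisfies*
$$\|S'\|_{\rm HS}^2\le\frac\kappa{\kappa+2r}\|S\|_{\rm HS}^2 .$$

*Proof.* Put $\psi(Q)=\operatorname{Re}\operatorname{tr}\Theta Q$. For a skew-Hermitian $X$ and a smooth real function $\Phi$, let $\partial_X\Phi(Q)$ be the derivative of $\Phi(e^{sX}Q)$ at $s=0$. The invariance of Haar measure gives
$$\mathbb E\,\partial_X\Phi=-\mathbb E(\Phi\,\partial_X\psi). \tag{6}$$
Taking $\Phi=1$, and then $\Phi=\partial_X\psi$, we find
$$\mathbb E\,\partial_X\psi=0,\qquad \mathbb E(\partial_X\psi)^2=-\mathbb E\operatorname{Re}\operatorname{tr}(\Theta X^2Q)\le\kappa\|X\|_{\rm HS}^2 .$$
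By (6) and the Cauchy–Schwarz inequality, the linear form $X\mapsto\mathbb E\,\partial_X\Phi$ has squared norm at most $\kappa\operatorname{Var}\Phi$. So, for any real orthonormal basis $(X_a)$ of the skew-Hermitian matrices,
$$\sum_a(\mathbb E\,\partial_{X_a}\Phi)^2\le\kappa\operatorname{Var}\Phi .$$
Apply this to the real and imaginary parts of the entries of $QSQ^*$, and add. We obtain
$$\sum_a\|X_aS'-S'X_a\|_{\rm HS}^2\le\kappa\left(\|S\|_{\rm HS}^2-\|S'\|_{\rm HS}^2\right).$$
The left side does not depend on the basis. Computing it in coordinates where $S'$ is diagonal, with eigenvalues $s_l$, we find $\sum_{l,l'}(s_l-s_{l'})^2$. Since $\operatorname{tr}S'=0$, this equals $2r\|S'\|_{\rm HS}^2$. ∎

**PROPOSITION 5.1.** *Let $p\ge26\log d$, and let $W_1,\dots,W_p$ be independent with law $\mu_d$. Put $U_j=W_j\cdots W_1$ and $\xi=U_p^{-1}b$, where $b$ is a fixed unit vector.*

*Let $u_1,\dots,u_q$ be orthonormal, with $q\le d/2$. Assume that each $u_{s+1}$ is a measurable function of the vectors $U_ju_l$ ($j\le p$, $l\le s$) and of one random variable independent of the $W_j$. Then*
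$$\mathbb E\sum_{s=1}^q|\langle u_s,\xi\rangle|^2\le\frac{3q}d .$$

*Proof.* Fix the auxiliary random variable, and condition on the history $(U_ju_l)_{j\le p,\,l\le s}$, where $0\le s<q$. Put $r=d-s$ and $V_j=U_j\operatorname{span}(u_1,\dots,u_s)$. The history determines each $V_j$ and the restriction of $W_j$ to $V_{j-1}$. Choose isometries $J_j$ from $\mathbb C^r$ onto $V_j^\perp$, measurably in the history, and put
$$Q_j=J_j^*W_jJ_{j-1}\in\mathrm U(r).$$

We first find the conditional law of the $Q_j$. Suppose for a moment that the $W_j$ are independent Haar matrices. If $Q$ is Haar and $v$ is a fixed unit vector, then, given $Qv$, the restriction of $Q$ to $v^\perp$ is uniform among the isometries onto $(Qv)^\perp$. Step $l$ reveals in turn $W_1u_l$, $W_2(U_1u_l)$, and so on. Each time, one matrix is applied to a known unit vector orthogonal to the subspace where that matrix is already known. By induction, the $Q_j$ are conditionally independent Haar matrices (compare [7, Theorem 3.1]).

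The true law has density proportional to $\prod_j\exp(12d\operatorname{Re}\operatorname{tr}W_j)$ with respect to this one. Let $\Pi_{j-1}$ be the orthogonal projection onto $V_{j-1}$. Then
$$\operatorname{tr}W_j=\operatorname{tr}(W_j\Pi_{j-1})+\operatorname{tr}(J_{j-1}^*J_jQ_j),$$
and the first term is a function of the history. By Bayes' formula the $Q_j$ remain conditionally independent. Each has a law of the form considered in Lemma 5.2, with $\Theta=12d\,J_{j-1}^*J_j$ and $\kappa=12d$. Since $2r\ge d$, we have $\kappa/(\kappa+2r)\le12/13$.

Now write $u_{s+1}=J_0v$ and $y=Q_p\cdots Q_1v$, so that $U_pu_{s+1}=J_py$. Apply Lemma 5.2 $p$ times, starting from $S=vv^*-I/r$. Conditionally on the history,
$$\left\|\mathbb E\,yy^*-\frac Ir\right\|_{\rm HS}\le\left(\frac{12}{13}\right)^{p/2}\le e^{-p/26}\le\frac1d .$$
As $\langle u_{s+1},\xi\rangle=\langle y,J_p^*b\rangle$, the conditional mean of $|\langle u_{s+1},\xi\rangle|^2$ is at most $1/r+1/d\le3/d$. Summing over $s$ gives the result. ∎

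## 6. LOWER BOUND FOR RANDOMIZED ALGORITHMS

One random query would detect the linear form $\sigma\langle x,\xi\rangle$ of Section 4. We therefore raise it to a power and add noise. Put
$$p=\lceil26\log d\rceil,\qquad R=\nu=\lceil2\log_2d\rceil .$$
Take $b$, the $U_j$ and $\xi$ as in Proposition 5.1. Independently, let
$$G(x)=\sum_{|\alpha|=\nu}g_\alpha\binom\nu\alpha^{1/2}x^\alpha ,$$
where the $g_\alpha$ are independent standard complex Gaussian variables. Thus $G$ is a standard Gaussian vector for the Bombieri–Weyl inner product, which is invariant under unitary changes of variables [2]. Define
$$\varphi(x)=\sigma\langle x/R,\xi\rangle^\nu+\frac1dG(x/R).$$
Let $\|G\|_\infty$ be the maximum of $|G|$ on the unit ball. Let $\mathcal G$ be the event that $\|G\|_\infty\le d/10$ and that $\|W_j-I\|\le\sqrt2$ for all $j$. This event does not depend on $\sigma$.

**LEMMA 6.1.** *On $\mathcal G$ the data are admissible. The probability $\delta_d$ that $\mathcal G$ fails tends to $0$ as $d\to\infty$.*

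*Proof.* On $\mathcal G$, condition (4) holds because $U_j-U_{j-1}=(W_j-I)U_{j-1}$. Also $|\varphi(R\xi)-\sigma|\le1/10$. If $\|x-R\xi\|\le1$, homogeneity gives $|\varphi(x)|\le1.1(1+1/\nu)^\nu<3$. So (5) holds.

By Banach's theorem, $G$ is $\nu\|G\|_\infty$-Lipschitz on the unit ball. Hence $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a $1/(2\nu)$-net of the unit sphere. There is such a net with at most $(1+4\nu)^{2d}$ points, and at each of them $G$ is a standard complex Gaussian variable. With Lemma 5.1 we get
$$\delta_d\le pde^{-d}+(1+4\nu)^{2d}e^{-d^2/400}\longrightarrow0 .\qquad ∎$$

**PROPOSITION 6.1.** *Let $d$ be large enough. Draw the data of one loop conditionally on $\mathcal G$, with $\sigma$ uniform and independent. A randomized procedure which asks for at most $d/100$ values in this loop guesses $\sigma$ with probability at most $3/5$.*

*Proof.* We first omit the conditioning on $\mathcal G$. Put $q=\lfloor d/100\rfloor$. We may assume that exactly $q$ values are requested. Construct orthonormal vectors $u_1,\dots,u_q$ in turn, so that the $x$-component of the $s$th request lies in $\operatorname{span}(u_1,\dots,u_s)$.

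At step $s$ we reveal all the vectors $U_ju_s$, and the restriction of $\varphi$ to this span. By Proposition 3.1(3), this determines the requested value. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the experiment for $\sigma=0$ and $\sigma=1$, and put
$$\omega_s=\sum_{l\le s}|\langle u_l,\xi\rangle|^2 .$$
Under $\mathbb P_0$ the polynomial $\varphi$ is independent of the $W_j$. So Proposition 5.1 applies, and Markov's inequality gives
$$\mathbb P_0(\omega_q>1/4)\le12q/d. \tag{7}$$

Now fix the $W_j$ and the random choices of the procedure. The restriction revealed at step $s$ is given by
$$d\,\varphi\Bigl(R\sum_{l\le s}y_lu_l\Bigr)=\sum_{\alpha\in\mathbb N^s,\ |\alpha|=\nu}(g'_\alpha+\sigma d\,a_\alpha)\binom\nu\alpha^{1/2}y^\alpha,\qquad a_\alpha=\binom\nu\alpha^{1/2}\prod_{l\le s}\langle u_l,\xi\rangle^{\alpha_l}.$$
Here $g'_\alpha$ is the coordinate of $G$ along the polynomial $\binom\nu\alpha^{1/2}\prod_l\langle x,u_l\rangle^{\alpha_l}$.

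The new coefficients at step $s$ are those with $\alpha_s>0$. Their polynomials are determined by the past, are orthonormal, and are orthogonal to those used earlier. So, given the past, the new $g'_\alpha$ are independent standard complex Gaussian variables. The two conditional laws of the new coefficients thus differ by a translation. By the multinomial formula, their relative entropy is
$$d^2\sum_{\alpha_s>0}|a_\alpha|^2=d^2(\omega_s^\nu-\omega_{s-1}^\nu).$$

Stop the experiment just before the first step with $\omega_s>1/4$, if there is one. This is a stopping rule: with the $W_j$ fixed, $\omega_s$ is known before the answer to step $s$. By the chain rule for relative entropy [5], the two stopped experiments have relative entropy at most $d^24^{-\nu}\le d^{-2}$. By Pinsker's inequality [5], their total variation distance is at most $1/d$.

Average over the $W_j$ and the random choices, and use (7). For every event $\mathcal E$ determined by the experiment,
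$$\mathbb P_0(\mathcal E)\le\mathbb P_0(\mathcal E,\ \omega_q\le1/4)+\frac{12q}d\le\mathbb P_1(\mathcal E)+\frac1d+0.12 .$$
Conditioning on $\mathcal G$ changes each law by at most $\delta_d$ in total variation. The probability of a correct guess is therefore at most
$$\frac12+\frac12\left(0.12+\frac1d+2\delta_d\right),$$
which is less than $3/5$ for large $d$. ∎

*Proof of Theorem 0.3.* The family consists of all chains of $B$ loops of the above form which satisfy $\mathcal G$. For large $d$ we have $T\le60\log d$. So Proposition 3.1 gives the stated bounds.

Draw the $B$ loops independently, as in Proposition 6.1, and run the algorithm. Let $O_i$ be the event that loop $i$ receives a system query or more than $d/100$ requests for values. Then
$$\sum_{i=1}^B\mathbb P(O_i)\le m+\frac{100N}d. \tag{8}$$

Fix $i$, and consider the following procedure for guessing the bit of one unknown loop. Place this loop at position $i$, draw the other $B-1$ loops, and simulate the algorithm. Give up just before $O_i$ occurs. If the algorithm finishes, read the parity from its output by Proposition 3.1(2), and subtract the known bits.

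This procedure asks for at most $d/100$ values of the unknown loop, and it is right with probability at least $2/3-\mathbb P(O_i)$. Proposition 6.1 gives $\mathbb P(O_i)\ge1/15$. This holds for every $i$, and (8) ends the proof. ∎

By Proposition 3.1, these chains have size $c_3B\log d$, where $c_3=270\cdot60$.

*Proof of Corollary 0.1.* The upper bounds come from Theorem 0.1. For the lower bound, apply Theorem 0.3 with $m=0$ and
$$d=\min\bigl(n-1,\lfloor e^{K/c_3}\rfloor\bigr),\qquad B=\left\lfloor\frac K{c_3\log d}\right\rfloor\ge1 .$$
If $c_0$ is large then $d\ge d_0$. The chains have size $K$, so $\mathcal N(n,K)\ge dB/1500$.

If $d=n-1$, which is the case when $K\ge c_3\log n$, then $dB\ge nK/(4c_3\log n)$. Otherwise $dB\ge\frac12e^{K/c_3}$. The corollary follows for suitable $c_0$ and $c_1$. ∎

*Proof of Corollary 0.2.* Apply Theorem 0.1(1) with $p=\lfloor(a-1)\log_2K\rfloor$. For large $K$ it uses $O(K/\log K)$ operators and at most $K^a$ values.

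Conversely, apply Theorem 0.3 with $d=\lceil K^a\rceil$ and $B=\lfloor K/(c_3\log d)\rfloor$. It gives $m\ge B/15-100$. ∎

## 7. MISCELLANEOUS

**7.1. The real case and the choice of a norm.** A complex polynomial homotopy in $n$ unknowns is a real one in $2n$ unknowns, with the same black box and the same quantities in (1). Hence both corollaries also hold in real Hilbert spaces.

In Theorem 0.2 the local norm for $\dot h_t$ can be replaced by a fixed one. The zeros satisfy $\|\zeta_t\|\le\sqrt2$, and the speed is at most $5B(2p+9)$ for the supremum norm on the ball of radius $3$ about the origin. In Theorem 0.3 the zeros reach a distance of order $\log d$ from the origin, and the stated speed refers to the local norm.

**7.2. The condition on the Jacobian is needed.** In phase (i) the zero does not move. Run each passage through this phase in one unit of time in the chains of Section 4. A loop then lasts less than $11$ units, during which $\|\dot\zeta\|\le1$. After rescaling, the first two conditions of (1) hold with $g=5$ and $K=55B$.

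For $4\le n<\infty$ and $p=\lfloor\log_2n\rfloor-1$, the proof of Theorem 0.2 gives $N\ge nK/220$. So if only $\gamma$ and the motion of the zero are controlled, no deterministic algorithm improves on the order $nK$.

**7.3. Scope of the results.** The lower bounds concern the end of a prescribed path. They say nothing about finding an arbitrary zero of $h_1$, which is trivial in our examples. They use piecewise smooth curves of systems, and we have not proved them for the linear homotopies $h_t=(1-t)h_0+th_1$. The best constants in Corollary 0.1, including the constant in the exponent, are not determined here.
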